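\documentclass[10pt,letterpaper]{article}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{^{\intercal}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\begin{document}

\title{The limits of lifting convex inequalities\\ for bilinear and multilinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, Dey and Richard proved that, for one bipartite bilinear constraint over a box, a convex inequality that is valid after some variables are fixed at their bounds can always be lifted with an affine term. We study how far this theorem extends. Consider $m$ multilinear inequalities over a box, whose variables split into $k$ blocks so that each constraint is affine in each block. Let $L(m,k)$ be the infimum of the numbers $L\ge1$ such that every convex seed inequality for every such set can be lifted with a multiple of $\tau^{1/L}$, where $\tau$ is the distance from the face on which the variables are fixed. We first show that $L(1,k)=1$ for all $k$, with explicit lifting coefficients. Our main result is a construction showing that a second constraint, even a linear one, changes the answer from $1$ to $k^{(1-o(1))k}$. We extend the construction to every $m$, and we prove an upper bound that does not depend on the number of variables. Together they give
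\[
L(m,k)=k^{(1+o(1))\,k\,(m-1)}\qquad\text{as $k\to\infty$, uniformly in $m$.}
\]
For bipartite bilinear constraints we prove that $L(2,2)=2$, and that $L(m,2)$ lies between the Fibonacci number $F_{m+1}$ and $27^{m-1}$.
\end{abstract}

\section{Introduction}

\subsection{The existence of lifting coefficients}

A common way to find a cutting plane for a set $S\subseteq[0,1]^n$ is to fix some variables at their bounds, to derive a \textit{seed inequality} on the resulting face, and then to \textit{lift} it. Lifting adds a function of the fixed variables that vanishes on the face and makes the inequality valid for all of $S$. The method comes from integer programming~\cite{padberg,wolsey}, and it has been developed for nonlinear programs in~\cite{richard} and for conic integer programs in~\cite{atamturk}.

When $S$ is finite, an affine function with large enough coefficients always works. When the variables are continuous, points of $S$ can approach the face tangentially, and no finite coefficient may exist. This already happens for a disk~\cite[Example~2]{gdr}. The first main result of Gu, Dey and Richard~\cite[Theorem~1]{gdr} is that it never happens when $S$ is defined by one bipartite bilinear constraint. Their theorem covers every convex seed inequality, including non-Lipschitz ones such as their bilinear cover inequality, whose lifted form is tested computationally in~\cite{gdr2}. They also observe that the disk can be handled with a square root, and they ask how their theorem generalizes when the lifting term need not be affine~\cite[Section~3]{gdr}.

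\subsection{Goal of this paper}

The theorem of~\cite{gdr} assumes that there is one row and that there are two blocks of variables. We wish to know what happens with $m$ rows and $k$ blocks. Several rows are of interest because one-row convex hulls can be insufficient: for two bipartite bilinear equations, even the convex hulls of all aggregations may fail to give the convex hull~\cite{dhw}.

The question is related to H\"older error bounds for polynomial systems. For polynomials of degree $d$ in $n$ variables, explicit exponents were obtained by Koll\'ar~\cite{kollar} at isolated solutions, and by Li, Mordukhovich and Pham~\cite{lmp} and Basu and Mohammad-Nezhad~\cite{basu} in greater generality. These results do not answer our question in either direction. The upper bounds grow exponentially with $n$, and they apply directly only to seeds that are Lipschitz, or semialgebraic of known degree. The standard lower bound $d^n$ comes from the chain $x_{i+1}=x_i^d$; see~\cite[Example~1]{basu}. It uses about $n$ rows, and it uses pure powers, which multilinear constraints do not contain. To our knowledge, the case $m=1$, $k=2$ of~\cite{gdr} is the only nonlinear case of our question that has been treated.

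\subsection{Main contributions}

We measure the difficulty of lifting by the order $L$ of the root $\tau^{1/L}$ that has to be added to the seed, where $\tau$ is the distance from the face. The worst case over sets with $m$ multilinear rows and $k$ blocks is denoted by $L(m,k)$. Variables are always fixed at their bounds.

\begin{itemize}
\item \textit{One row.} Affine lifting is possible for one multilinear row of any degree. The proof is short and gives a formula that lifts all fixed variables at once.

\item \textit{A lower bound for several rows.} We construct sets with one multilinear row and $m-1$ linear rows on which, for large $k$, a linear seed needs order at least $(k/(6\ln k))^{k(m-1)}$. In particular, two rows in $n$ variables can force order $n^{(1-o(1))n}$. The construction rests on an interpolation result: on a suitable subspace of small codimension, every polynomial of moderate degree agrees to first order with a multilinear one.

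\item \textit{A matching upper bound.} Order $(2k-1)^{(k+1)(m-1)}$ is enough for every convex seed, in every dimension. The logarithms of the two bounds agree asymptotically as $k\to\infty$, including the leading constant and the factor $m-1$.

\item \textit{Bipartite bilinear rows.} For two rows, square roots always suffice and are sometimes necessary. For $m$ rows the worst-case order is $2^{\Theta(m-1)}$. We do not determine the base of this exponential.
\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$ and $\partial_j=\partial/\partial z_j$. A coordinate of a point of $[0,1]^n$ is \textit{fractional} if it lies in $(0,1)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The Fibonacci numbers are indexed so that $F_1=F_2=1$. Section~\ref{sec:main} states the results and Section~\ref{sec:future} lists what remains open. The proofs are in Sections~\ref{sec:one}--\ref{sec:separable}.

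\section{Main results}\label{sec:main}

We begin with two small examples. The first shows that affine lifting can fail for two bipartite bilinear rows. The second shows the mechanism behind our main construction.

\begin{example}\label{ex:two}
Let $S=\{z\in[0,1]^3 \mid z_2\ge z_1,\ z_3\ge z_1z_2\}$ and fix $z_3=0$. The rows imply $z_3\ge z_1^2$, so $-z_1\ge0$ is valid on the face. The points $(s,s,s^2)$ belong to $S$ for $s\in[0,1]$. Hence $-z_1+\psi(z_3)\ge0$ is valid for $S$ exactly when $\psi(t)\ge\sqrt t$ on $[0,1]$. No affine $\psi$ with $\psi(0)=0$ has this property.
\end{example}

\begin{example}\label{ex:square}
For $z\in[-1,1]^3$ and $t\in[0,1]$, write $u=z_1+z_2+z_3$ and impose the rows
\[
u\ge0,\qquad t\ge 3u-2(z_1z_2+z_1z_3+z_2z_3).
\]
The last right-hand side equals $\|z\|^2+u(3-u)$. The rows therefore imply $t\ge\|z\|^2$, and they are equivalent to this inequality on the plane $u=0$. A linear row thus lets a multilinear row act as a polynomial that is not multilinear.
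\end{example}

\begin{definition}\label{def:set}
A polynomial is \textit{multilinear} if it is affine in each variable. Given a partition of the variables into $k$ blocks, some possibly empty, a multilinear polynomial is \textit{$k$-partite} if each of its monomials contains at most one variable from each block. An \textit{$(m,k)$-set} is a set
\[
S=\{z\in[0,1]^n \mid f_i(z)\ge0,\ i\in[m]\},
\]
where $f_1,\dots,f_m$ are $k$-partite for a common partition. The dimension $n$ is arbitrary.
\end{definition}

The bipartite bilinear sets of~\cite{gdr} are the $(1,2)$-sets. Any $m$ multilinear rows in $n$ variables define an $(m,n)$-set. Other finite bounds on the variables can be allowed, since an affine change of each variable preserves the definition.

\begin{definition}\label{def:order}
Let $S$ be an $(m,k)$-set, let $\{C,J\}$ be a partition of $[n]$, and let $\tilde z_J\in\{0,1\}^J$ be such that the restriction $\{z\in S\mid z_J=\tilde z_J\}$ is nonempty. A \textit{seed} is an inequality $h(z_C)\ge r$ that is valid for this restriction, where $h:[0,1]^C\to\Real$ is concave. The seed \textit{lifts with order} $L\ge1$ if, for some $\alpha\ge0$,
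\begin{equation}\label{eq:lifted}
h(z_C)+\alpha\,\tau(z)^{1/L}\ge r,\qquad\text{where }\ \tau(z):=\sum_{j\in J}|z_j-\tilde z_j|,
\end{equation}
is valid for $S$. We let $L(m,k)$ be the infimum of all $L\ge1$ such that every seed of every $(m,k)$-set lifts with order $L$.
\end{definition}

The function $\tau$ is affine on the box. Thus~\eqref{eq:lifted} is a convex inequality that reduces to the seed on the face, and order $1$ is affine lifting. Since $\tau$ is bounded, a seed that lifts with some order also lifts with every larger order.

\subsection{Affine lifting for one row}

For a single row, neither the degree nor the number of blocks matters.

\begin{theorem}\label{thm:one}
Let $S=\{z\in[0,1]^n\mid f(z)\ge0\}$ with $f$ multilinear, and let $h(z_C)\ge r$ be a seed. For $j\in J$, let $\beta_j$ be an upper bound for $|\partial_jf|$ on $[0,1]^n$. Define
\[
\kappa:=\max\left(\{0\}\cup\left\{\frac{r-h(v)}{-f(v,\tilde z_J)}\ \Bigm|\ v\in\{0,1\}^C,\ f(v,\tilde z_J)<0\right\}\right).
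\]
Then $h(z_C)+\kappa\sum_{j\in J}\beta_j|z_j-\tilde z_j|\ge r$ is valid for $S$. In particular, $L(1,k)=1$ for every $k$.
\end{theorem}

The proof, in Section~\ref{sec:one}, treats the violation of the row as an additional variable and examines the extreme points of the enlarged set. It extends to all seeds an observation made in~\cite[Section~9]{gdr} for the bilinear cover inequality, namely that the best linear bound on the lifting function is determined by $0$--$1$ points. We do not claim that the coefficients are optimal in general. For the row $x_1x_2+2x_1x_3\ge1$, with $x_3$ fixed at $0$ and the seed $\sqrt{x_1x_2}\ge1$, the formula gives $\kappa=1$ and $\beta_3=2$. This is the optimal coefficient computed in~\cite[Example~1]{gdr}.

\subsection{A lower bound for several rows}

Our main result shows that a large order can be forced as soon as there is a second row.

\begin{theorem}\label{thm:lower}
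Let $m\ge2$, $d\ge1$ and $k$ be integers with $2d+\lceil\sqrt{2k}\,\rceil\le k$, and let
\[
N:=(m-1)\bigl(k+1-2d-\lceil\sqrt{2k}\,\rceil\bigr).
\]
There exist an $(m,k)$-set $S$ in $k(m-1)+1$ variables, a variable $t$ fixed at $0$, and a linear seed $h(z_C)\ge0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item One row has degree at most $2d$, and the other $m-1$ rows are linear.
\item If $\psi$ is any function for which $h(z_C)+\psi(t)\ge0$ is valid for $S$, then $\psi(t)\ge t^{1/(2d^N)}$ for all sufficiently small $t>0$.
\end{enumerate}
Consequently, $L(m,k)\ge 2d^N$.
\end{theorem}

For example, $m=2$, $k=100$ and $d=12$ give two rows in $101$ variables for which the order must exceed $10^{67}$. With $d=2$, one quartic row and one linear row in $n$ variables already force order $2^{n-O(\sqrt n)}$. By~(ii), no other choice of the function $\psi$ avoids these exponents.

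The proof is in Section~\ref{sec:lower}. It places the chain $x_{i+1}=x_i^d$ inside one multilinear row. The obvious way to do so is to replace $x_i^d$ by a product of $d$ copies of $x_i$. This spends $d$ variables on each link of the chain, and for two rows it yields only $2^{O(k)}$. We instead let all the links share the auxiliary variables, of which only $2d+O(\sqrt k)$ are needed per linear row. Almost every variable then carries a link, even when $d$ is as large as $k/(2\ln k)$.

\subsection{An upper bound that is independent of the dimension}

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and $k\ge2$. Every seed of every $(m,k)$-set lifts with order $(2k-1)^{(k+1)(m-1)}$.
\end{theorem}

As in~\cite{gdr}, the function $h$ is only assumed to be concave. The proof, in Section~\ref{sec:upper}, first reduces the problem to faces on which each block has at most $m-1$ free variables. This is also the number of free variables per block in Theorem~\ref{thm:lower}, which is why the two bounds match.

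\begin{corollary}\label{cor:main}
There is a constant $k_0$ such that, for all $k\ge k_0$ and $m\ge1$,
\[
\left(\frac{k}{6\ln k}\right)^{k(m-1)}\le L(m,k)\le(2k-1)^{(k+1)(m-1)}.
\]
Hence $L(m,k)=k^{(1+o(1))k(m-1)}$ as $k\to\infty$, uniformly in $m$.
\end{corollary}

\begin{proof}
Only the lower bound for $m\ge2$ needs an argument. For large $k$, Theorem~\ref{thm:lower} applies with $d=\lfloor k/(2\ln k)\rfloor$, and $N/(m-1)\ge k-k/\ln k-\sqrt{2k}$. Since $d\le k$,
\[
d^{N/(m-1)}\ \ge\ d^k\,k^{-k/\ln k-\sqrt{2k}}\ =\ \left((1-o(1))\frac{k}{2e\ln k}\right)^k .
\]
The claim follows because $2e<6$.
\end{proof}

\subsection{Bipartite bilinear rows}

Theorem~\ref{thm:lower} does not apply when $k=2$, and we treat this case separately.

\begin{theorem}\label{thm:bilinear}
Every seed of every $(2,2)$-set lifts with order $2$, and $L(2,2)=2$. For every $m\ge1$,
\[
F_{m+1}\le L(m,2)\le 27^{m-1}.
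\]
The lower bound is given by the seed $-z_1\ge0$ on the face $z_{m+1}=0$ of the set
\begin{equation}\label{eq:fib}
\bigl\{z\in[0,1]^{m+1}\ \bigm|\ z_2\ge z_1,\ \ z_{i+1}\ge z_iz_{i-1}\ \text{ for }2\le i\le m\bigr\}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:bilinear}. We have $L(m,k)\ge L(m,2)$ for $k\ge2$, and $F_{m+1}\ge((1+\sqrt5)/2)^{m-1}$. Theorem~\ref{thm:bilinear} therefore covers the values of $k$ that Corollary~\ref{cor:main} leaves out, and
\[
L(m,k)=k^{\Theta(k(m-1))}\qquad\text{for all $m\ge1$ and $k\ge2$,}
\]
with absolute constants in the exponent.

\begin{remark}
One may try to keep the lifting affine by weakening the seed. The coefficient can then be doubly exponential in $m$, even when all data are $0$ or $\pm1$. The point with $z_i=2^{-F_i}$ belongs to~\eqref{eq:fib}, so $-z_1+\alpha z_{m+1}\ge-1/4$ is valid only if $\alpha\ge2^{F_{m+1}-2}$. Nonlinear lifting has a compact description, because the hypograph of $\tau^{1/2^p}$ can be modeled with $p$ three-dimensional second-order cones. Since $27<2^5$, every second-order cone representable seed of an $(m,2)$-set has a lifting that uses at most $5(m-1)$ additional cones.
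\end{remark}

The growth in Theorem~\ref{thm:bilinear} does not occur for the separable rows considered in~\cite{gdr,gdr2}. The following is proved in Section~\ref{sec:separable}.

\begin{proposition}\label{prop:separable}
Let $S=\{(x,y)\in[0,1]^{2n}\mid \sum_{j=1}^na_{ij}x_jy_j\ge d_i,\ i\in[m]\}$, where $m$ is arbitrary. Every seed of $S$ lifts with order $1$.
\end{proposition}

\section{Future directions}\label{sec:future}

Three questions remain open. The first is the exponential growth rate of $L(m,2)$, which we place only between the golden ratio and $27$. The second is whether the factor $\ln k$ in Corollary~\ref{cor:main} can be removed. It arises from the auxiliary variables of our construction, which carry no link of the chain. The third is computational. For $m\ge2$ we prove that the coefficient $\alpha$ in~\eqref{eq:lifted} exists, but we give no formula for it. Two bipartite bilinear rows are a natural place to look for one, since Section~\ref{sec:bilinear} reduces that case to finitely many points and one-dimensional arcs.

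\section{Proof of Theorem~\ref{thm:one}}\label{sec:one}

We state the lemmas of this section for any number of rows, as they are used again later.

\begin{notation}\label{not:g}
Given multilinear rows $f_1,\dots,f_m$ and a seed, let $B:=[0,1]^C$. On $B$ define
\[
g(z_C):=r-h(z_C),\qquad \nu(z_C):=\max\{0,-f_1(z_C,\tilde z_J),\dots,-f_m(z_C,\tilde z_J)\}.
\]
The function $g$ is convex, and $g\le0$ wherever $\nu=0$. We fix a number $M>0$ that bounds $g$ from above at the vertices of $B$, and hence on all of $B$.
\end{notation}

\begin{lemma}\label{lem:reduce}
Suppose that $g\le\kappa\,\nu^{1/L}$ on $B$, where $\kappa\ge0$ and $L\ge1$. Let $\beta_j\ge|\partial_jf_i|$ on $[0,1]^n$ for all $i\in[m]$ and $j\in J$. Then
\[
h(z_C)+\kappa\Bigl(\sum_{j\in J}\beta_j|z_j-\tilde z_j|\Bigr)^{1/L}\ge r
\]
is valid for $S$. In particular, the seed lifts with order $L$.
\end{lemma}

\begin{proof}
For $z\in S$ and $i\in[m]$ we have $-f_i(z_C,\tilde z_J)\le f_i(z)-f_i(z_C,\tilde z_J)\le\sum_{j\in J}\beta_j|z_j-\tilde z_j|$. The last sum is therefore at least $\nu(z_C)$.
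\end{proof}

After Lemma~\ref{lem:reduce}, the fixed variables play no further role in the upper bounds. We write $z$ for a point of $B$ and $f_i$ for the restricted row $f_i(\cdot,\tilde z_J)$. A set of variables is \textit{uncoupled} if no monomial of any row contains two of them. Every subset of a block is uncoupled.

\begin{definition}\label{def:basic}
Let $z\in B$ satisfy $\nu(z)>0$, and let $A(z):=\{i\in[m]\mid f_i(z)=-\nu(z)\}$. The point $z$ is \textit{basic} if, for every uncoupled set $K$ of fractional coordinates of $z$, the all-ones vector and the vectors $(\partial_jf_i(z))_{i\in A(z)}$, $j\in K$, are linearly independent in $\Real^{A(z)}$.
\end{definition}

Every vertex with $\nu>0$ is basic. A basic point has at most $|A(z)|-1\le m-1$ fractional coordinates in each block. The next lemma uses a perturbation argument of the kind used in~\cite{dsw} to describe extreme points of bilinear sets. We perturb the violation as well, which saves one fractional coordinate per block.

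\begin{lemma}\label{lem:basic}
Let $\kappa\ge0$ and $L\ge1$. If $g\le\kappa\,\nu^{1/L}$ at all basic points, then $g\le\kappa\,\nu^{1/L}$ on $B$.
\end{lemma}

\begin{proof}
Choose $\bar\delta>\max_B\nu$ and let $T:=\{(z,\delta)\mid z\in B,\ \nu(z)\le\delta\le\bar\delta\}$. It is enough to show that the convex function $g(z)-\kappa\delta^{1/L}$ is nonpositive on $T$. As $T$ is compact, each of its points is a finite convex combination of extreme points of $\conv(T)$, and these belong to $T$. Let $(z,\delta)$ be such an extreme point. If $\nu(z)=0$ or $z$ is basic, then $g(z)\le\kappa\nu(z)^{1/L}\le\kappa\delta^{1/L}$, as required. We show that there is no other case.

Suppose that $\nu(z)>0$ and that $z$ is not basic. Then $z$ has a fractional coordinate. If $\delta>\nu(z)$, this coordinate can be moved in both directions within $T$, which contradicts extremality. So $\delta=\nu(z)\in(0,\bar\delta)$. Since $z$ is not basic, there is a pair $(u,\eta)\ne0$, with $u$ supported on an uncoupled set of fractional coordinates, such that $\nabla f_i(z)\tr u+\eta=0$ for $i\in A(z)$. Every row is affine in the direction $u$. Hence
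\[
f_i(z\pm\epsilon u)+(\delta\pm\epsilon\eta)=0\qquad\text{for all $i\in A(z)$ and all $\epsilon$.}
\]
The other rows satisfy $f_i(z)+\delta>0$. Both points $(z,\delta)\pm\epsilon(u,\eta)$ therefore lie in $T$ for small $\epsilon>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
When $m=1$, a single fractional coordinate already violates Definition~\ref{def:basic}. The basic points are thus the vertices of $B$ with $\nu>0$, and $g\le\kappa\nu$ holds there by the definition of $\kappa$. Apply Lemmas~\ref{lem:basic} and~\ref{lem:reduce} with $L=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Throughout this section,
\[
q:=m-1,\qquad D:=2d,\qquad c:=D-2+\lceil\sqrt{2k}\,\rceil .
\]
The variables other than $t$ are the entries of a matrix $Z\in\Real^{k\times q}$. Block $i$ consists of $Z_{i1},\dots,Z_{iq}$, and the columns of $Z$ are denoted by $z^1,\dots,z^q$. We will work near the subspace $VZ=0$, for a matrix $V$ that we choose first. The equations $VZ=0$ will not be rows of $S$.

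\begin{lemma}\label{lem:matrix}
There is a matrix $V\in\Real^{c\times k}$ with the following property. For every $A\subseteq[k]$ with $|A|\le D-2$ and every $i\in[k]\setminus A$, there is a symmetric $H\in\Real^{c\times c}$ such that $G:=V\tr HV$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $G_{ab}=0$ whenever $a\in A$ or $b\in A$;
\item $G_{ii}=1$, and $G_{jj}=0$ for all $j\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the columns $v_1,\dots,v_k$ of $V$ be independent standard Gaussian vectors. There are finitely many pairs $(A,i)$, so it suffices to show that the property holds almost surely for each.

Condition on the vectors $v_a$, $a\in A$. Let $U$ be the orthogonal complement of their span, and let $\Pi$ be the orthogonal projection onto $U$. Then $\dim U\ge c-|A|\ge\sqrt{2k}$. The space $\mathcal S$ of symmetric matrices $H$ with $H=\Pi H\Pi$ thus has dimension at least $k$, and it is spanned by the matrices $ww\tr$ with $w\in U$. Consequently, for each proper subspace $\mathcal S'$ of $\mathcal S$, the set $\{w\in U\mid ww\tr\in\mathcal S'\}$ lies in the zero set of a nonzero quadratic form on $U$, and has measure zero in $U$.

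The vectors $w_j:=\Pi v_j$, $j\notin A$, are independent standard Gaussian vectors in $U$, and there are at most $k$ of them. Revealing them one at a time shows that the matrices $w_jw_j\tr$ are almost surely linearly independent. In that event some $H\in\mathcal S$ satisfies $w_i\tr Hw_i=1$ and $w_j\tr Hw_j=0$ for all $j\notin A\cup\{i\}$. We have $Hv_a=0$ for $a\in A$, and $v_j\tr Hv_j=w_j\tr Hw_j$ for $j\notin A$. This gives (i) and (ii).
\end{proof}

Fix such a matrix $V$, with columns $v_1,\dots,v_k$. Let $I$ be the ideal of $\Real[Z]$ generated by the entries of $VZ$. It is classical that products of distinct linear forms in general position span all forms of low degree; this fact underlies the interpolation scheme of Chung and Yao~\cite{chung}. In our setting it would give a congruence modulo $I$. We need a congruence modulo $I^2$, because only then can a quadratic penalty absorb the error.

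\begin{lemma}\label{lem:interp}
For every $p\in\Real[Z]$ of degree at most $D$, there is a $k$-partite polynomial $P$ of degree at most $D$ such that $P-p\in I^2$.
\end{lemma}

\begin{proof}
We show, by induction on $j\le D$, that each monomial of degree $j$ is congruent modulo $I^2$ to a linear combination of $k$-partite monomials of degree $j$. This is clear for $j\le1$. For the inductive step it suffices to treat a product $\mu Z_{il}$, where $\mu$ is a $k$-partite monomial of degree $j-1$.

If $\mu$ contains no variable of block $i$, the product is already $k$-partite. Otherwise write $\mu=\mu'Z_{il'}$, where possibly $l'=l$, and let $A$ be the set of blocks that occur in $\mu'$. Then $i\notin A$ and $|A|=j-2\le D-2$. With $H$ and $G$ from Lemma~\ref{lem:matrix},
\[
(Vz^l)\tr H(Vz^{l'})=Z_{il}Z_{il'}+\sum_{\substack{a,b\notin A\\ a\ne b}}G_{ab}Z_{al}Z_{bl'} .
\]
The left-hand side lies in $I^2$. Multiplying by $\mu'$, we obtain
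\[
\mu Z_{il}\equiv-\sum_{\substack{a,b\notin A\\ a\ne b}}G_{ab}\,\mu'Z_{al}Z_{bl'}\pmod{I^2}.
\]
Every monomial on the right is $k$-partite and has degree $j$.
\end{proof}

We can now generalize Example~\ref{ex:square}. Define
\[
u_l(Z):=\sum_{i=1}^kZ_{il}\quad(l\in[q]),\qquad W:=\{Z\mid VZ=0,\ u_1(Z)=\dots=u_q(Z)=0\}.
\]
The subspace $W$ has dimension at least $q(k-c-1)=N$.

\begin{proposition}\label{prop:simulate}
For every $p\in\Real[Z]$ of degree at most $D$, there is a $k$-partite polynomial $\Phi$ of degree at most $D$ such that
\begin{enumerate}[label=(\roman*)]
\item $\Phi(Z)\ge p(Z)$ for all $Z\in[-1,1]^{k\times q}$ with $u_1(Z),\dots,u_q(Z)\ge0$;
\item $\Phi(Z)=p(Z)$ for all $Z\in W$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $P$ from Lemma~\ref{lem:interp}. The difference $P-p$ is a finite sum of terms, each a polynomial times a product of two entries of $VZ$. Hence there is $K\ge0$ with
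\begin{equation}\label{eq:error}
|P(Z)-p(Z)|\le K\|VZ\|^2\qquad\text{for all }Z\in[-1,1]^{k\times q}.
\end{equation}
The penalty $\|VZ\|^2$ contains squares, which we remove using the forms $u_l$. The polynomial
\[
R(Z):=\|VZ\|^2-\sum_{l=1}^qu_l(Z)\sum_{a=1}^k\|v_a\|^2Z_{al}
=\sum_{l=1}^q\sum_{a\ne b}\bigl(v_a\tr v_b-\|v_a\|^2\bigr)Z_{al}Z_{bl}
\]
is $k$-partite, and so is
\[
\Phi:=P+K\Bigl(R+\|V\|^2\sum_{l=1}^qu_l\Bigr).
\]
Let $Z$ be as in (i). Then $\sum_a\|v_a\|^2Z_{al}\le\|V\|^2$ and $u_l(Z)\ge0$ for each $l$. It follows that $\Phi(Z)\ge P(Z)+K\|VZ\|^2$, which is at least $p(Z)$ by~\eqref{eq:error}. On $W$, the polynomials $P-p$, $R$ and $u_l$ all vanish, and this gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\dim W\ge N\ge1$, we can choose $N$ entries $\xi_1,\dots,\xi_N$ of $Z$ that are linearly independent as functions on $W$. Let $\Phi$ be given by Proposition~\ref{prop:simulate} for
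\[
p(Z):=\sum_{i=1}^{N-1}\bigl(\xi_{i+1}-\xi_i^d\bigr)^2+\xi_N^{2d},
\]
and define
\[
S:=\bigl\{(Z,t)\in[-1,1]^{k\times q}\times[0,1]\ \bigm|\ u_l(Z)\ge0\ \text{ for }l\in[q],\quad t-\Phi(Z)\ge0\bigr\}.
\]
The variable $t$ occurs in no product, so it may be added to any block. After the entries of $Z$ are rescaled to $[0,1]$, the set $S$ is an $(m,k)$-set that satisfies (i).

Fix $t=0$. The restriction contains $Z=0$. By Proposition~\ref{prop:simulate}(i), each of its points satisfies $p(Z)\le\Phi(Z)\le0$. Hence $\xi_N=0$ and $\xi_{i+1}=\xi_i^d$ for $i<N$, which forces $\xi_1=0$. So $h:=-\xi_1\ge0$ is a seed.

The linear map $Z\mapsto(\xi_1,\dots,\xi_N)$ from $W$ onto $\Real^N$ has a linear right inverse. Use it to define $Z(s)\in W$ with $\xi_i=s^{d^{i-1}}$ for $i\in[N]$. Then $Z(s)\to0$ as $s\downarrow0$. By Proposition~\ref{prop:simulate}(ii),
\[
\Phi(Z(s))=p(Z(s))=s^{2d^N}.
\]
Thus $(Z(s),s^{2d^N})\in S$ for all small $s>0$. If $-\xi_1+\psi(t)\ge0$ is valid for $S$, then $\psi(s^{2d^N})\ge s$ for these $s$, which is (ii). A function $\psi(t)=\alpha t^{1/L}$ satisfies this bound only if $L\ge2d^N$.
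\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We bound from below the rate at which the violation $\nu$ can be decreased, by following a curve of points at which this rate is smallest. This approach is due to D'Acunto and Kurdyka~\cite{dacunto} for a single polynomial. The use of convex combinations of the rows to handle a system follows~\cite{lmp}.

The additional difficulty here is that $g$ need not be Lipschitz, so a short step can decrease $g$ by a large amount. We therefore allow only steps of the form $z+\epsilon(z-b)$ with $b\in B$. Convexity alone controls $g$ along such steps. The following lemma is a consequence of the same fact.

\begin{lemma}\label{lem:convex}
For each $z^0\in B$ there is a constant $K$ such that $g(z)\le g(z^0)+K\|z-z^0\|$ for all $z\in B$. In particular, $g$ is upper semicontinuous.
\end{lemma}

\begin{proof}
Let $z\ne z^0$, let $\rho$ be the smallest positive number among the $z^0_j$ and the $1-z^0_j$, and let $\epsilon:=\|z-z^0\|/\rho$. If $\epsilon\le1$, then $b:=z^0+(z-z^0)/\epsilon$ lies in $B$ and $z=(1-\epsilon)z^0+\epsilon b$. Hence $g(z)\le g(z^0)+\epsilon(M-g(z^0))$. If $\epsilon>1$, the same inequality holds because its right-hand side is at least $M$.
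\end{proof}

We use Sard's theorem and the following standard facts; see~\cite{sommese} for (A) and (B), \cite{bcr} for (C), and~\cite{fischer} for (D).
\begin{enumerate}[label=(\Alph*)]
\item Let $a\le N$. A system in $(w,\mu)\in\mathbb C^N\times\mathbb C^a$ with $a$ equations of bidegree at most $(D,0)$ and $N$ equations of bidegree at most $(D-1,1)$ has at most $\binom Na D^a(D-1)^{N-a}$ isolated solutions. By the binomial theorem, this number is at most $(2D-1)^N$.
\item If a polynomial map $\Psi:\Real^p\to\Real^p$ has a Jacobian determinant that is not identically zero, then its components are algebraically independent. The degree of $\Real(x_1,\dots,x_p)$ over $\Real(\Psi_1,\dots,\Psi_p)$ is then finite and equals the number of points in a generic complex fiber of $\Psi$.
\item A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection.
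\item If a bounded semialgebraic function $x(\delta)$ satisfies a nonzero polynomial equation $Q(\delta,x)=0$ of degree at most $E$ in $x$, then for small $\delta>0$ it is a convergent power series in $\delta^{1/E'}$ for some positive integer $E'\le E$.
\end{enumerate}

The next lemma is a one-parameter version of the bounds on the algebraic degree of minimizers in~\cite{nie,jpt}. Like the bound of~\cite{jpt}, it is proved by deforming the problem.

\begin{lemma}\label{lem:curve}
Let $p_0,\dots,p_s\in\Real[w_1,\dots,w_N]$ have degree at most $D$, where $D\ge2$. Let $\theta\in\Real^s$ and $E\ge(2D-1)^N$. Suppose that
\[
X(\delta):=\{w\in[0,1]^N\mid p_i(w)\ge\theta_i\delta,\ i\in[s]\}
\]
is nonempty for all small $\delta>0$. Then, for small $\delta>0$, there is a differentiable curve $w(\delta)$ with monotone coordinates such that $w(\delta)$ minimizes $p_0$ over $X(\delta)$ and $\|w'(\delta)\|=O(\delta^{1/E-1})$.
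\end{lemma}

\begin{proof}
Include the bounds $w_j\ge0$ and $1-w_j\ge0$ among the constraints, with $\theta_i=0$. For $\pi=(\gamma,\beta)\in\Real^N\times\Real^s$ consider the problem
\begin{equation}\label{eq:perturbed}
\min\{p_0(w)-\gamma\tr w\mid w\in\Real^N,\ p_i(w)\ge\beta_i,\ i\in[s]\}.
\end{equation}
Its feasible set is compact for every $\pi$.

We first find equations for the minimizers when $\pi$ is generic. For $A\subseteq[s]$ write $p_A=(p_i)_{i\in A}$. When $|A|\le N$, define a map from $\Real^N\times\Real^A$ to itself by
\[
\Psi_A(w,\mu):=\Bigl(\nabla p_0(w)-\sum_{i\in A}\mu_i\nabla p_i(w),\ p_A(w)\Bigr).
\]
Call $A$ \textit{regular} if the Jacobian determinant of $\Psi_A$ is not identically zero. For regular $A$, facts (A) and (B) show that $w_j$ is algebraic of degree at most $E$ over the field generated by the components of $\Psi_A$. Clearing denominators in its minimal polynomial gives a nonzero real polynomial $Q_{A,j}(\pi,x)$, of degree at most $E$ in $x$, such that
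\begin{equation}\label{eq:Q}
Q_{A,j}(\pi,w_j)=0\qquad\text{whenever }\Psi_A(w,\mu)=(\gamma,\beta_A).
\end{equation}

Call $\pi$ \textit{bad} if $\beta_A$ is a critical value of $p_A$ for some nonempty $A\subseteq[s]$, or if $(\gamma,\beta_A)$ lies in the image of $\Psi_A$ for some nonregular $A$ with $|A|\le N$. The bad parameters form a semialgebraic set, which has measure zero by Sard's theorem. By (C), they are zeros of a nonzero polynomial $\Theta$. Suppose that $\Theta(\pi)\ne0$, and let $w$ be a minimizer of~\eqref{eq:perturbed} with active set $A$. The active gradients are linearly independent, so $|A|\le N$ and the Karush--Kuhn--Tucker conditions give $\Psi_A(w,\mu)=(\gamma,\beta_A)$ for some $\mu$. Hence $A$ is regular and~\eqref{eq:Q} applies.

We now pass to the given problem. Choose $\eta\in\Real^N\times(-\infty,0)^s$ such that $\Theta(\eta)\ne0$ and no $Q_{A,j}(\eta,\cdot)$ is identically zero. Let $\pi(\delta,\epsilon):=(0,\delta\theta)+\epsilon\eta$. Since $\pi(0,1)=\eta$, the polynomials $\Theta(\pi(\delta,\epsilon))$ and $Q_{A,j}(\pi(\delta,\epsilon),x)$ are nonzero. Let $\bar Q_{A,j}(\delta,x)$ be the coefficient of the lowest power of $\epsilon$ that occurs in the latter. It is a nonzero polynomial of degree at most $E$ in $x$.

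Fix a small $\delta>0$. Then $\Theta(\pi(\delta,\epsilon))\ne0$ for all small $\epsilon>0$. As $\epsilon\downarrow0$, the feasible sets of~\eqref{eq:perturbed} for $\pi=\pi(\delta,\epsilon)$ decrease to $X(\delta)$, and the objectives converge to $p_0$ uniformly on bounded sets. Some sequence of minimizers with a common active set $A$ therefore converges to a minimizer $w$ of $p_0$ over $X(\delta)$. Dividing~\eqref{eq:Q} by the lowest power of $\epsilon$ and taking the limit gives $\bar Q_{A,j}(\delta,w_j)=0$ for all $j$.

By (C), we can select such a minimizer $w(\delta)$ semialgebraically, and one set $A$ then serves for all small $\delta$. By (D), each $w_j(\delta)$ is a convergent power series in $\delta^{1/E_j}$ with $E_j\le E$. It is thus differentiable and monotone for small $\delta>0$, and $|w_j'(\delta)|=O(\delta^{1/E-1})$.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $f_1,\dots,f_m$ be polynomials of degree at most $k$ in $n$ variables, where $k\ge2$, and let $E\ge(2k-1)^{n+m-1}$. There exist $c,\delta_0>0$ with the following property. If $z\in[0,1]^n$ and $f_1(z)=\dots=f_m(z)=-\delta$ with $0<\delta<\delta_0$, then some $b\in[0,1]^n$ satisfies
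\[
\nabla f_i(z)\tr(z-b)\ge c\,\delta^{1-1/E}\qquad\text{for all }i\in[m].
\]
\end{lemma}

\begin{proof}
If $n=0$, the statement is vacuous for small $\delta_0$. Let $n\ge1$. For $\lambda$ in the standard simplex of $\Real^m$, define
\[
\Lambda(z,\lambda):=\sum_{i=1}^m\lambda_if_i(z),\qquad
\sigma(z,\lambda):=\max_{b\in[0,1]^n}\nabla_z\Lambda(z,\lambda)\tr(z-b).
\]
By the minimax theorem, it suffices to prove that $\sigma(z,\lambda)\ge c\delta^{1-1/E}$ for all $\lambda$ and all $z$ as in the statement. Substituting $\lambda_m=1-\sum_{i<m}\lambda_i$ leaves $N=n+m-1$ variables.

For $v\in\{0,1\}^n$, let $X_v(\delta)$ be the set of pairs $(z,\lambda)$, with $z$ in the box and $\lambda$ in the simplex, such that
\[
f_i(z)=-\delta\quad(i\in[m]),\qquad(1-2v_j)\,\partial_j\Lambda(z,\lambda)\ge0\quad(j\in[n]).
\]
These finitely many sets cover all the pairs to be considered, so we may treat one $v$ at a time. Being a semialgebraic family, $X_v(\delta)$ is either empty for all small $\delta>0$ or nonempty for all small $\delta>0$. Only the second case needs an argument.

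On $X_v(\delta)$ the maximum that defines $\sigma$ is attained at $b=v$, and $\Lambda=-\delta$. Hence $\sigma=p_0-k\delta$ on this set, where
\[
p_0(z,\lambda):=\nabla_z\Lambda(z,\lambda)\tr(z-v)-k\Lambda(z,\lambda).
\]
By Euler's identity, the terms of $p_0$ of degree $k$ in $z$ cancel. So $p_0$ has total degree at most $k$, as do the constraints that define $X_v(\delta)$. Write each equation as two inequalities and apply Lemma~\ref{lem:curve} with $D=k$. We obtain a curve $(z(\delta),\lambda(\delta))$ of minimizers of $\sigma$ over $X_v(\delta)$, with monotone coordinates, for which $\delta^{1-1/E}z'(\delta)$ is bounded. Let
\[
b(\delta):=z(\delta)+c\,\delta^{1-1/E}z'(\delta).
\]
We claim that, if $c>0$ is small enough, then $b(\delta)\in[0,1]^n$ for all small $\delta$. This is clear for a coordinate whose limit as $\delta\downarrow0$ lies in $(0,1)$. If $z_j(\delta)\to0$, then monotonicity gives $z_j'(\delta)\ge0$, so the coordinate moves by a small amount away from the bound $0$. The case $z_j(\delta)\to1$ is symmetric, and the claim follows.

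Differentiating $f_i(z(\delta))=-\delta$ gives $\nabla f_i(z(\delta))\tr z'(\delta)=-1$ for all $i$. Therefore
\[
\min_{X_v(\delta)}\sigma=\sigma(z(\delta),\lambda(\delta))\ge\nabla_z\Lambda(z(\delta),\lambda(\delta))\tr\bigl(z(\delta)-b(\delta)\bigr)=c\,\delta^{1-1/E}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E:=(2k-1)^{(k+1)(m-1)}$, and let $B'$ be the union of the faces of $B$ of dimension at most $k(m-1)$. Every basic point lies in $B'$. By Lemmas~\ref{lem:reduce} and~\ref{lem:basic}, it suffices to find $\kappa$ such that $g\le\kappa\nu^{1/E}$ on $B'$.

The rows have degree at most $k$, and $k(m-1)+m-1=(k+1)(m-1)$. Lemma~\ref{lem:slope} thus applies, with this $E$, to every nonempty subfamily of the rows restricted to any of these faces. Let $c$ and $\delta_0$ be valid for all of these finitely many applications. Choose $\kappa$ so that
\[
\kappa\,\delta_0^{1/E}\ge M\qquad\text{and}\qquad\kappa c/E>M.
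\]
By Lemma~\ref{lem:convex}, the function $g-\kappa\nu^{1/E}$ attains its maximum over $B'$ at some point $z$. Suppose that the maximum is positive, and let $\delta:=\nu(z)$. Then $g(z)>0$, so $\delta>0$. Also $\kappa\delta^{1/E}<g(z)\le M$, so $\delta<\delta_0$.

Let $F\subseteq B'$ be the face that contains $z$ in its relative interior. Lemma~\ref{lem:slope}, applied to the rows in $A(z)$ on $F$, gives a point $b\in F$. For small $\epsilon>0$, the point $z^\epsilon:=z+\epsilon(z-b)$ lies in $F$ and satisfies $\nu(z^\epsilon)\le\delta-\epsilon c\delta^{1-1/E}+o(\epsilon)$. Hence
\[
\nu(z^\epsilon)^{1/E}\le\delta^{1/E}-\epsilon c/E+o(\epsilon).
\]
Since $z=(z^\epsilon+\epsilon b)/(1+\epsilon)$, convexity gives
\[
g(z^\epsilon)\ge(1+\epsilon)g(z)-\epsilon g(b)\ge g(z)-\epsilon M.
\]
In moving from $z$ to $z^\epsilon$, the function $g-\kappa\nu^{1/E}$ thus increases by at least $\epsilon(\kappa c/E-M)-o(\epsilon)$. This is positive for small $\epsilon$, which contradicts the choice of $z$.
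\end{proof}

\section{Proof of Theorem~\ref{thm:bilinear}}\label{sec:bilinear}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
The bound $L(m,2)\le27^{m-1}$ is Theorem~\ref{thm:upper} with $k=2$.

The set~\eqref{eq:fib} has $m$ rows, and it is bipartite with the odd and the even indices as blocks. By induction, its points satisfy $z_i\ge z_1^{F_i}$ for all $i$. So $-z_1\ge0$ is valid on the face $z_{m+1}=0$, which contains the origin. For $s\in[0,1]$, the point with $z_i=s^{F_i}$ belongs to the set. If the seed lifts with order $L$, then $s\le\alpha s^{F_{m+1}/L}$ for all $s\in[0,1]$, and so $L\ge F_{m+1}$. In particular, $L(2,2)\ge F_3=2$.

It remains to show that order $2$ suffices when $m=k=2$. By Lemmas~\ref{lem:reduce} and~\ref{lem:basic}, we must bound $g/\sqrt\nu$ from above on the basic points. Let $u:=f_1-f_2$, and let $z$ be a basic point that is not a vertex. Definition~\ref{def:basic} shows that $A(z)=\{1,2\}$, so $u(z)=0$. It also shows that $z$ has at most one fractional coordinate in each block, and that $\partial_ju(z)\ne0$ for every fractional coordinate $j$.

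The interior of an edge of $B$ therefore contains at most one basic point. The ratio $g/\sqrt\nu$ is bounded on the finitely many basic points that lie on vertices and edges. Every other basic point lies in the interior of a square face, whose free variables $x$ and $y$ belong to different blocks.

Fix a square whose interior contains a basic point. On it write $u=axy+bx+cy+d$, and let $\Gamma:=\{(x,y)\in[0,1]^2\mid u(x,y)=0\}$. The identity
\[
\frac{\partial u}{\partial x}\cdot\frac{\partial u}{\partial y}=(ay+b)(ax+c)=a\,u(x,y)+bc-ad
\]
shows that the product of the partial derivatives is constant on $\Gamma$. It is nonzero at the basic point, so $ax+c\ne0$ on all of $\Gamma$. Hence $\Gamma$ is the graph of the Lipschitz function $y(x)=-(bx+d)/(ax+c)$ over a compact set $X\subseteq[0,1]$. On $\Gamma$ we have
\[
f_1=f_2=\frac{P(x)}{ax+c},
\]
where $P$ is a polynomial of degree at most $2$. It is not the zero polynomial, since $f_1=-\nu<0$ at the basic points of $\Gamma$.

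Let $\Gamma_0$ be the finite set of points of $\Gamma$ at which $P$ vanishes. If $\Gamma_0$ is empty, then $\nu=|f_1|$ is bounded away from zero on the basic points of $\Gamma$, and the ratio is bounded above there. Suppose that $\Gamma_0$ is not empty. The zeros of $P$ have multiplicity at most $2$ and $X$ is compact, so there is a constant $K_1$ with
\[
\mathrm{dist}(z,\Gamma_0)\le K_1|f_1(z)|^{1/2}\qquad\text{for all }z\in\Gamma.
\]
Both rows vanish on $\Gamma_0$, so $g\le0$ there. Lemma~\ref{lem:convex}, applied at each point of $\Gamma_0$, gives a constant $K_2$ with $g(z)\le K_2\,\mathrm{dist}(z,\Gamma_0)$. Thus $g\le K_1K_2\sqrt\nu$ at the basic points of $\Gamma$. There are finitely many squares, and the proof is complete.
\end{proof}

\section{Proof of Proposition~\ref{prop:separable}}\label{sec:separable}

\begin{proof}[Proof of Proposition~\ref{prop:separable}]
Let $z$ be a basic point, and let $w_j:=x_jy_j$, with the fixed variables at their fixed values. For each $j$ with $0<w_j<1$, one factor is fractional and the other is positive. Choose one fractional factor for each such $j$. The chosen variables form an uncoupled set. The corresponding vectors in Definition~\ref{def:basic} are positive multiples of the columns $(a_{ij})_{i\in A(z)}$, so these columns and the all-ones vector are linearly independent. The equations
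\[
\sum_{j=1}^na_{ij}w_j+\nu(z)=d_i,\qquad i\in A(z),
\]
therefore determine $\nu(z)$ once we know $A(z)$ and which of the $w_j$ equal $0$, equal $1$, or are fractional. Hence $\nu$ takes finitely many values on the basic points, all of them positive. Since $g\le M$, some $\kappa\ge0$ satisfies $g\le\kappa\nu$ at every basic point. Lemmas~\ref{lem:basic} and~\ref{lem:reduce} complete the proof.
\end{proof}

\end{document}
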